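# Conditional Coverage Estimation from the Widths of High-quality Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

High-quality prediction intervals (PIs) are trained by minimizing average width plus a price times the miscoverage rate. Their conditional coverage is usually estimated by a second model, whose adequacy has to be assumed. We show that widths can replace this model. At every input, the widths of the optimal PIs at higher prices determine the conditional coverage exactly. For trained PIs, the error of this formula is controlled by the square root of their regret. We then find the minimax rate when only the intervals are modeled. Suppose a class of VC dimension $d$ comes within $\Delta$ of the optimal loss on a grid of $K$ prices. From $n$ samples, the $L^p$ conditional coverage error can be made of order

$$\frac1K+\Delta^{1/\max(2,p)}+\Big(\frac dn\Big)^{1/\max(3,2p)},$$

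with no smoothness, density or margin condition. This is optimal up to constants for every price if $p\le 3/2$, and for every $p$ if the price is below twice the range of the response. That threshold on the price is sharp.

## 1 Introduction

The high-quality criterion asks for PIs that are narrow on average at a given marginal coverage (Khosravi et al., 2010; Pearce et al., 2018). Such PIs may cover some inputs far less often than others, so a user needs the conditional coverage as well. The coverage assessment network CaNet (Anonymous) supplies it through an extra output, trained by cross-entropy on the coverage indicators. Later methods also fit a classifier to these indicators (Braun et al., 2025; Zhou et al., 2026). They recover the conditional coverage only if the classifier can learn it.

CaNet is tuned by retraining one architecture at many values of the price $\lambda_1$ of a miss. This suggests a question. *If an architecture can represent the best intervals at these prices, does it already know their conditional coverage, and how much data does it take to extract it?*

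There are two obstacles. First, one optimal PI says little about its coverage, which can be an arbitrarily irregular function of the input. Second, we want the coverage of the trained PI, which may lie far from the optimal PI even when its loss is almost optimal. Comparing widths across prices removes the first obstacle. The second has a real statistical cost, which appears when $p$ passes $3/2$.

**Summary of Contributions**: (1) We give a coverage estimator that uses only widths, with a pointwise error bound for every distribution and every training method. (2) We prove matching upper and lower bounds, without logarithmic factors, on the conditional coverage error when only the PIs are modeled. (3) We show that the rate changes when the price reaches twice the range of the response.

## 2 Prices, Regret and Conditional Coverage

Let $(X,Y)\sim\pi$ with $X\in\mathcal X$ and $Y\in[0,1]$. We observe $n$ i.i.d. copies. An interval $J$ is a nonempty closed subinterval of $[0,1]$, with width $|J|$. A PI is a measurable map $I(x)=[L(x),U(x)]$, and its conditional coverage is $A_I(x)=\pi(I(x)\mid x)$.

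At price $\mu$, the high-quality loss is $|J|+\mu\mathbf 1\{y\notin J\}$. This is CaNet's predictor loss with hard indicators, after the response and the price are divided by the range of the response. A minimizer of its expectation has the least average width among PIs with at least its marginal coverage.

Fix a target price $\lambda>0$ and put

$$\ell_s(J,y)=s|J|+\lambda\mathbf 1\{y\notin J\}.$$

For $0<s\le1$, this is $s$ times the loss at price $\lambda/s$.

**Definition 2.1** (Regret). *Let $R_s(x)=\min_J\mathbb E[\ell_s(J,Y)\mid X=x]$. The pointwise regret and the regret of a PI $I$ are*

$$r_s(I,x)=s|I(x)|+\lambda(1-A_I(x))-R_s(x),\qquad \rho_s(I)=\mathbb E\,r_s(I,X).\tag{2.1}$$

The minimum exists because $\pi(J\mid x)$ is upper semicontinuous in the endpoints of $J$.

**Definition 2.2** (Coverage Risk). *A procedure, possibly randomized, returns a PI $\hat I$ and an estimator $\hat P:\mathcal X\to[0,1]$. For $1\le p<\infty$, its risk is*

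$$\mathrm{Err}_p(\hat I,\hat P)=\big(\mathbb E|\hat P(X)-A_{\hat I}(X)|^p\big)^{1/p},$$

*where the expectation covers the data, the randomization and a new input $X$.*

In the notation of the CaNet paper, $\mathrm{Err}_p^p=\mathbb E[\widetilde{CE}_p^{\,p}]$. That paper shows $CE_p\le\widetilde{CE}_p$, so our upper bounds also hold for its calibration-based error.

Our starting point is an envelope identity, proved in Appendix A. Let $W_\mu(x)$ be the width of an optimal interval at price $\mu$, and let $A_\lambda(x)$ be the coverage of the one chosen at price $\lambda$. Then

$$1-A_\lambda(x)=\int_\lambda^\infty\frac{W_\mu(x)-W_\lambda(x)}{\mu^2}\,d\mu.\tag{2.2}$$

Consider the motivating example of the CaNet paper, where $Y=0$ at some inputs and $Y$ is uniform at the others. For $\lambda<1$ the optimal width is zero everywhere. It stays zero at the first kind of input, and jumps to one at $\mu=1$ at the second kind. Equation 2.2 returns the correct coverages, one and zero.

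## 3 Methodology

**Training at Several Prices.** Let $\mathcal H$ be a class of PIs. For $k=1,\dots,K$, let $\hat I_k$ minimize the empirical mean of $\ell_{k/K}$ over $\mathcal H$, to within $1/n$. We call $\hat I_k$ an empirical risk minimizer (ERM). Its price is $\lambda K/k$, so $\hat I_K$ is trained at the target price.

**Width Estimator.** Given any PIs $I_1,\dots,I_K$, we estimate the coverage of $I_k$ by

$$\hat P_k(x)=1-\frac1{\lambda K}\sum_{j=1}^k\big(|I_j(x)|-|I_k(x)|\big),\tag{3.1}$$

clipped to $[0,1]$. Once the PIs are trained, this needs no labels and no fitting. The PIs need not be nested.

**Tournament Estimator.** For $p<2$ we also use held-out labels. We train $\hat I$ at the target price on half of the data. By (2.1), its loss on the other half is a noisy observation of $R_1(x)$, contaminated by the regret. We build a finite list of candidates for $R_1$ from the widths in $\mathcal H$, and select one, $\hat R$, by pairwise tests. The output is $\hat P=1-(\hat R-|\hat I|)/\lambda$, clipped to $[0,1]$. Appendix B gives the construction. It establishes the optimal rate, and we do not claim that it is computationally efficient.

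## 4 Theoretical Analysis

We first bound the error of the width estimator for arbitrary PIs, and then turn to rates. Throughout, $c$, $c_0$ and $C$ are positive constants that depend only on $\lambda$ and $p$.

**Theorem 4.1.** *For any $\pi$ and any PIs $I_1,\dots,I_K$, write $r^{(k)}(x)=r_{k/K}(I_k,x)$ and $\bar r=\frac1K\sum_k r^{(k)}$. For every $k$ and $x$,*

$$\lambda\,|\hat P_k(x)-A_{I_k}(x)|\le\frac1K+\sqrt{2\bar r(x)}+r^{(k)}(x).$$

*Consequently, also when the PIs depend on the data,*

$$\mathrm{Err}_p(I_k,\hat P_k)\le\frac1{\lambda K}+\Big(\frac{2\,\mathbb E\bar r(X)}{\lambda^2}\Big)^{1/\max(2,p)}+\Big(\frac{\mathbb E r^{(k)}(X)}{\lambda}\Big)^{1/p}.\tag{4.1}$$

Thus any method that learns high-quality PIs across prices also learns their conditional coverage. No estimator computed from the intervals alone can improve the constant $\sqrt2$ (Remark C.1).

**Assumption 4.2.** *The class $\mathcal H$ is countable. Its lower endpoints, upper endpoints and widths each form a class of VC-subgraph dimension at most $d$, where $1\le d\le n$.*

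Countability only serves to avoid measurability issues. In CaNet, the three functions are the minimum, the maximum and the absolute difference of two ReLU network outputs. They are again ReLU networks, so the dimension bounds of Bartlett et al. (2019) apply.

For $\Delta\in[0,1]$, define

$$\mathcal P=\Big\{\pi:\ \inf_{I\in\mathcal H}\rho_{k/K}(I)\le\Delta\ \text{ for }k=1,\dots,K\Big\}.$$

This is our only condition on the distribution.

**Theorem 4.3.** *Suppose Assumption 4.2 holds. Use $(\hat I_K,\hat P_K)$ if $p\ge2$, and the tournament estimator if $1\le p<2$. For every $\pi\in\mathcal P$, the returned PI has $\mathbb E\rho_1(\hat I)\le\Delta+C\sqrt{d/n}$, and*

$$\mathrm{Err}_p\le C\Big[\frac1K+\Delta^{1/\max(2,p)}+\Big(\frac dn\Big)^{1/\max(3,2p)}\Big].$$

*The tournament estimator does not need to know $K$ or $\Delta$.*

A lower bound must exclude PIs such as $[0,1]$, whose coverage is known. We only require the regret to be below a small constant. The procedures of Theorem 4.3 meet this requirement once $\Delta$ and $d/n$ are small.

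**Theorem 4.4.** *For every $d$ there is a class $\mathcal H$ as in Assumption 4.2 such that the following holds for all $K\ge1$, $\Delta\in[0,1]$ and $n\ge d$. Every procedure with $\sup_{\mathcal P}\mathbb E\rho_1(\hat I)\le c_0$, whether or not $\hat I\in\mathcal H$, satisfies*

$$\sup_{\mathcal P}\mathrm{Err}_p\ge c\Big[\frac1K+\Delta^{1/\max(2,p)}+\Big(\frac dn\Big)^{1/3}\Big].$$

*If $\lambda<2$, it also satisfies $\sup_{\mathcal P}\mathrm{Err}_p\ge c\,(d/n)^{1/(2p)}$.*

The two theorems match whenever $p\le3/2$ or $\lambda<2$. They have three consequences.

First, one price is not enough. With $K=1$ and $\Delta=0$, the class contains the optimal PI, yet the worst-case coverage error stays bounded away from zero for all $n$.

Second, suppose that the class contains an optimal PI at every price. Then $O(d/\epsilon^2)$ samples give a PI with regret $\epsilon$. Estimating the coverage to accuracy $\epsilon$ takes $\Theta(d/\epsilon^3)$ samples in $L^1$ and, if $\lambda<2$, $\Theta(d/\epsilon^4)$ samples in $L^2$.

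Third, for $\lambda<2$ and $p\ge2$, no coverage module improves on formula (3.1) by more than a constant factor in the worst case over $\mathcal H$ and $\pi$.

The last bound of Theorem 4.4 comes from two disjoint intervals with nearly equal loss. One of them must miss half of the time, which is too costly when $\lambda\ge2$. The rate then improves.

**Theorem 4.5.** *Suppose Assumption 4.2 holds and $\lambda\ge2$. Let $\kappa=d\log(en/d)/n$. For every $\pi\in\mathcal P$, the ERMs and their width estimators satisfy*

$$\frac1K\sum_{k=1}^K\mathrm{Err}_2(\hat I_k,\hat P_k)^2\le C\big(K^{-2}+\Delta+\kappa^{2/3}\big).$$

To compare this with Theorem 4.4, return $(\hat I_k,\hat P_k)$ for a uniformly random $k$ with $k/K\ge1-c_0/2$. Since $\rho_1\le\rho_s+1-s$, the regret requirement holds for small $\Delta$ and $d/n$. For $p\le2$, the error matches the first lower bound up to a logarithm. For $p>2$, $\Delta=0$ and $K\ge n$, it is $O(\kappa^{2/(3p)})$ by boundedness. Hence, for each $p>3/2$, the lower bound $(d/n)^{1/(2p)}$ holds if and only if $\lambda<2$.

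## 5 A Check on Published Experiments

We ran no new experiments, but Table 2 of the CaNet paper allows a check of the relation between width and coverage. For exact minimizers at prices $\mu<\mu'$, the gain in marginal coverage lies between $1/\mu'$ and $1/\mu$ times the gain in average width. The table lists ten prices for each of three datasets. We divided each width increment by the midpoint of its two prices and summed.

| Dataset | Range of $\lambda_1$ | Coverage gain computed from widths | Reported gain |
|---|---|---|---|
| Kin8nm | 1.9 to 3.8 | 0.122 | 0.13 |
| Plant | 1.4 to 4.0 | 0.156 | 0.16 |
| Protein | 4.8 to 9.3 | 0.128 | 0.14 |

The agreement is close. This checks the relation only on average over inputs, since the table has no pointwise information.

## 6 Related Work

**Conditional Coverage Assessment.** The CaNet paper bounds the coverage error by a Kullback–Leibler divergence and proves uniform convergence of its cross-entropy loss. Braun et al. (2025) use classifiers to bound the deviation from a target coverage from below. Zhou et al. (2026) obtain rates for coverage estimation from an assumed rate for the classifier. Ohn (2026) proves minimax rates for the conditional coverage of highest-density sets under Hölder and margin conditions, and likewise restricts the lower bound to reasonably efficient procedures. We know of no earlier rate for coverage estimation that follows from the expressiveness of the PI class alone. Our lower bounds use random fine-scale perturbations, in the spirit of the impossibility results of Barber et al. (2021).

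**Probabilities from Optimal Decisions.** Identity (2.2) is an instance of the envelope theorem (Milgrom & Segal, 2002). Without covariates, it is the integral formula for the excess mass, which underlies Polonik's silhouette (Müller & Sawitzki, 1991; Polonik, 1995). The closest relative of Theorem 4.1 is the probing reduction of Langford & Zadrozny (2005). It estimates a class probability from cost-sensitive classifiers, with squared error controlled by their average regret. Theorem 4.1 carries this idea to intervals, where the event being predicted is itself learned. That feature causes the changes of rate at $p=3/2$ and $\lambda=2$.

**Statistical Tools.** Our tournament follows the testing approach of Birgé (2006). Lemma B.1 is related to entropy bounds for VC-major classes (Giné & Koltchinskii, 2006), but it avoids logarithms and tolerates approximate level sets. The $n^{-1/3}$ lower bound uses the classical staircase from monotone regression. Appendix D uses localization, as in Massart & Nédélec (2006), with an average over prices in place of a margin condition.

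## 7 Conclusion

A class that represents high-quality PIs across prices also determines their conditional coverage, and we have found the sample size needed to recover it. The rate is exact when $p\le3/2$ or $\lambda<2$, and is within a logarithm in the other cases with $p\le2$. The exact rate for $\lambda\ge2$ and $p>2$ remains open. We have treated bounded responses and have not optimized the dependence of the constants on $\lambda$.

## References

Anonymous. Conditional coverage estimation for high-quality prediction intervals. Manuscript under double-blind review.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 10, 2021.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

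L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

S. Braun, D. Holzmüller, M. I. Jordan, and F. Bach. Conditional coverage diagnostics for conformal prediction. arXiv:2512.11779, 2025.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34, 2006.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 1992.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

A. Khosravi, S. Nahavandi, D. Creighton, and A. F. Atiya. Lower upper bound estimation method for construction of neural network-based prediction intervals. *IEEE Trans. Neural Networks*, 22, 2010.

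J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34, 2006.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70, 2002.

D. W. Müller and G. Sawitzki. Excess mass estimates and tests for multimodality. *JASA*, 86, 1991.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

T. Pearce, M. Zaki, A. Brintrup, and A. Neely. High-quality prediction intervals for deep learning: A distribution-free, ensembled approach. arXiv:1802.07167, 2018.

W. Polonik. Density estimation under qualitative assumptions in higher dimensions. *J. Multivariate Anal.*, 55, 1995.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Z. Zhou, X. Zhang, C. Tao, and Y. Yang. Conformal prediction assessment: A framework for conditional coverage evaluation and selection. arXiv:2603.27189, 2026.

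---

The appendix has four parts. Appendix A proves (2.2) and Theorem 4.1. Appendices B, C and D prove Theorems 4.3, 4.4 and 4.5, respectively.

## A Mathematical Developments for Theorem 4.1

Fix $x$ and define $R_s=R_s(x)$ for all real $s$ by Definition 2.1. It is a minimum of affine functions of $s$ with slopes in $[0,1]$. Hence it is concave, and its right derivative $w_s=w_s(x)$ is nonincreasing with values in $[0,1]$. Taking $J=[0,1]$ gives $R_0=0$, so $R_s=\int_0^sw_u\,du$.

**Lemma A.1.** *If an interval $J$ has pointwise regret $r$ at $s$, then for every $h>0$,*

$$\frac1h\int_s^{s+h}w_u\,du-\frac rh\ \le\ |J|\ \le\ \frac1h\int_{s-h}^sw_u\,du+\frac rh.$$

*In particular, $w_{s+h}-r/h\le|J|\le w_{s-h}+r/h$.*

*Proof.* Using $J$ at $s\pm h$ gives $R_{s\pm h}\le R_s+r\pm h|J|$. Rearrange, and use the monotonicity of $w$. □

With $r=0$, every optimal interval has width $w_s$ at each continuity point of $w$. By (2.1), $\lambda(1-A_\lambda)=\int_0^1(W_{\lambda/s}-W_\lambda)\,ds$. The substitution $\mu=\lambda/s$ gives (2.2).

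*Proof of Theorem 4.1.* Put $s=k/K$ and $\bar W=\frac1K\sum_{j\le k}|I_j(x)|$. Before clipping, (2.1) and (3.1) give

$$\lambda(\hat P_k-A_{I_k})=R_s-\bar W+r^{(k)}.$$

For $v\ge0$, comparing sums with integrals gives

$$\begin{aligned}\frac1K\sum_{j\le k}w_{j/K-v}&\le\int_{-v}^{s-v}w_u\,du\le R_s+v,\\ \frac1K\sum_{j\le k}w_{j/K+v}&\ge\int_{1/K+v}^{s+1/K+v}w_u\,du\ge R_s-\frac1K-v.\end{aligned}\tag{A.1}$$

Average over $v\in[0,h]$ and apply Lemma A.1 to each $I_j(x)$. This yields

$$|\bar W-R_s|\le\frac1K+\frac h2+\frac{\bar r}h.$$

The infimum over $h$ proves the pointwise bound, since clipping cannot increase the error.

The error is also at most one. For $Z\ge0$, we have $\|\min(1,Z)\|_p\le(\mathbb EZ^2)^{1/\max(2,p)}$ and $\|\min(1,Z)\|_p\le(\mathbb EZ)^{1/p}$. Minkowski's inequality now gives (4.1). □

## B Mathematical Developments for Theorem 4.3

### B.1 Review of Covering Bounds and the Case $p\ge2$

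We use the following bound of Haussler (1995). For any probability measure and $0<\eta\le1$, a class of sets of VC dimension at most $d$ has an $\eta$-cover of size at most $(C/\eta)^d$. The distance here is the measure of the symmetric difference.

Note that $\mathbf 1\{y\notin I(x)\}=\mathbf 1\{y<L(x)\}+\mathbf 1\{y>U(x)\}$. Also, the $L^1(Q)$ distance between two widths is the $Q\otimes\mathrm{Leb}$ distance between their subgraphs. So for each $s\in(0,1]$, the loss class $\{\ell_s(I(x),y):I\in\mathcal H\}$ has $L^1$ covering numbers at most $(C/\eta)^{3d}$ under every probability measure.

The uniform entropy inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1) then bounds the expected uniform deviation of empirical from true means by $C\sqrt{d/n}$. Therefore

$$\mathbb E\rho_{k/K}(\hat I_k)\le\Delta+C\sqrt{d/n}.\tag{B.1}$$

Substituting in (4.1) proves Theorem 4.3 for $p\ge2$. In the rest of Appendix B, $1\le p<2$.

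### B.2 Candidates Built from Widths

**Lemma B.1.** *Let $Q$ be the empirical measure of finitely many i.i.d. inputs, and let $D\ge0$ be an integer. From $Q$ and $\mathcal H$ alone one can construct a set $\mathcal N_D$ of functions $\mathcal X\to[0,1]$ with $\log|\mathcal N_D|\le Cd2^D$ and the following property. If $\pi\in\mathcal P$ and $2^{-D}\ge2/K$, then*

$$\mathbb E\min_{g\in\mathcal N_D}\|g-R_1\|_{L^p(Q)}^p\le C2^{-Dp}(1+4^D\Delta).$$

*Proof.* **Construction.** Give $\mathcal Z=\mathcal X\times[0,1]$ the measure $\nu=Q\otimes\mathrm{Leb}$. Let $\mathcal S$ be the class of sets $\{(x,u):u<|I(x)|\}$ with $I\in\mathcal H$.

We route the points of $\mathcal Z$ down the tree of dyadic subintervals of $[0,1]$. All points start at the root. Suppose that a set $B$ reaches a node of depth $i<D$. Fix a $4^{i-D}$-cover of $\mathcal S$ under $\nu(\cdot\mid B)$ that satisfies Haussler's bound, taking the first one in a fixed enumeration. If $\nu(B)=0$, take any single set. Choose a member $\tilde S$ of this cover. Send $B\cap\tilde S$ to the upper half of the node and $B\setminus\tilde S$ to the lower half.

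Let $\gamma(z)$ be the left endpoint of the depth-$D$ interval reached by $z$, and put $g(x)=\int_0^1\gamma(x,u)\,du$. Let $\mathcal N_D$ collect these functions over all choices. Then

$$\log|\mathcal N_D|\le\sum_{i<D}2^id\log(C4^{D-i})\le Cd2^D.$$

**A good choice.** Define $f(x,u)=\mathrm{Leb}\{t\in[0,1]:w_t(x)>u\}$. By Fubini's theorem, $R_1(x)=\int_0^1f(x,u)\,du$.

Fix $\Delta'>\Delta$ and nonrandom $I_k\in\mathcal H$ with $\rho_{k/K}(I_k)\le\Delta'$. For the node with midpoint $s$, put $k=\lceil sK\rceil$ and let $S_s$ be the subgraph of $|I_k|$. At this node choose a member $\tilde S$ of the cover that is nearest to $S_s$.

Let $h=2^{-m}$ with $1\le m\le D$, so that $|s-k/K|\le h/2$. Consider

$$E_{s,h}=\big(\{f>s+h\}\setminus S_s\big)\cup\big(\{f<s-h\}\cap S_s\big).$$

On the first set, $|I_k(x)|\le u<w_{s+h}\le w_{k/K+h/2}$. On the second, $|I_k(x)|>u\ge w_{s-h}\ge w_{k/K-h/2}$. By Lemma A.1, each case confines $u$ to an interval of length at most $2r_{k/K}(I_k,x)/h$. Hence

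$$\mathbb E\,\nu(E_{s,h})\le4\Delta'/h.$$

**Error of the choice.** Suppose $|f(z)-\gamma(z)|>2h$. Then $f(z)$ is at distance more than $h$ from the depth-$m$ interval reached by $z$. The endpoint $s$ of this interval nearest to $f(z)$ is neither $0$ nor $1$. It is thus the midpoint of an earlier node, at which $z$ was sent to the side away from $f(z)$. So either $z\in E_{s,h}$, or $z\in B\cap(\tilde S\triangle S_s)$ at that node.

The sets $B$ at one depth are disjoint, and fewer than $2^m$ nodes have depth below $m$. Therefore

$$\mathbb E\,\nu(|f-\gamma|>2^{1-m})\le\sum_{i<m}4^{i-D}+2^m\cdot\frac{4\Delta'}h\le4^m(4^{-D}+4\Delta').$$

Since $p<2$, summing over dyadic ranges gives

$$\mathbb E\int|f-\gamma|^pd\nu\le2^{(1-D)p}+\sum_{m=1}^D2^{(2-m)p}4^m(4^{-D}+4\Delta')\le C2^{-Dp}(1+4^D\Delta').$$

Apply Jensen's inequality in $u$ and let $\Delta'\downarrow\Delta$. □

### B.3 Selection under Contamination

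Norms and inner products on $\mathbb R^N$ are taken under the uniform probability measure. Let $\psi(v)=\mathrm{sign}(v)|v|^{p-1}$, applied coordinatewise, with $\psi(0)=0$. Given $T\in\mathbb R^N$ and a finite set $\mathcal N\subset[0,1]^N$, say that $g'$ *beats* $g$ if

$$\big\langle T-(g+g')/2,\ \psi(g'-g)\big\rangle\ge0.$$

Put $\mathrm{rad}(g)=\max\{\|g'-g\|_p:g'\in\mathcal N\text{ beats }g\}$. The tournament selects a minimizer $\hat g$ of $\mathrm{rad}$ over $\mathcal N$.

**Lemma B.2.** *Suppose $T$ has independent coordinates in $[0,2+2\lambda]$ and $\mathbb ET=\theta+r$. Then*

$$\mathbb E\|\hat g-\theta\|_p^p\le C\Big[\min_{g\in\mathcal N}\|g-\theta\|_p^p+\|r\|_1+\Big(\frac{\log(2|\mathcal N|)}N\Big)^{p/2}\Big].$$

*Proof.* Let $g^*$ attain the minimum. Since $\psi$ is odd, one of $\hat g$ and $g^*$ beats the other. Thus

$$\|\hat g-g^*\|_p\le\max\{\mathrm{rad}(\hat g),\mathrm{rad}(g^*)\}=\mathrm{rad}(g^*).$$

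Let $p'>2$ be the conjugate exponent of $p$. For $v=g-g^*\ne0$, we have $\|\psi(v)\|_\infty\le1$ and $\|\psi(v)\|_2\le\|\psi(v)\|_{p'}\le\|v\|_p^{p-1}$. Let $\xi$ be the maximum of $|\langle T-\mathbb ET,\psi(v)\rangle|/\|v\|_p^{p-1}$ over these $v$, or zero if there are none. By Hoeffding's inequality and a union bound, $\mathbb E\xi^2\le C\log(2|\mathcal N|)/N$.

If $g$ beats $g^*$, Hölder's inequality gives

$$\tfrac12\|v\|_p^p\le\langle T-g^*,\psi(v)\rangle\le(\xi+\|g^*-\theta\|_p)\|v\|_p^{p-1}+\|r\|_1.$$

So either $\|v\|_p^p\le4\|r\|_1$ or $\|v\|_p\le4(\xi+\|g^*-\theta\|_p)$. This bounds $\mathrm{rad}(g^*)$, and the triangle inequality finishes the proof. □

### B.4 Proof of Theorem 4.3 for $p<2$

**The estimator.** Let $\hat I$ be an ERM for $\ell_1$ on the first $\lceil n/2\rceil$ points. It satisfies (B.1). Let $N=\lfloor n/2\rfloor+1$. Insert the query $x$ among the remaining points at a uniformly random position $i_0\in\{1,\dots,N\}$. Set $\beta_{i_0}=0$, and let the other $\beta_i$ be independent fair bits. Define

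$$T_i=2\beta_i\,\ell_1(\hat I(X_i),Y_i).$$

This does not require the label of the query.

Let $Q$ be the empirical measure of the $N$ inputs. Let $\mathcal N$ be the union of the sets $\mathcal N_D$ with $2^D\le(n/d)^{1/3}$, evaluated at these inputs. Run the tournament and put $\hat R(x)=\hat g_{i_0}$.

**Its risk.** Consider an ideal experiment with $N$ i.i.d. labeled points, $N$ fair bits and an independent uniform index $i_0$. For a random query, the actual experiment is the ideal one conditioned on $\beta_{i_0}=0$, an event of probability $1/2$. Hence

$$\mathbb E|\hat R(X)-R_1(X)|^p\le2\,\mathbb E_{\rm ideal}\|\hat g-R_1\|_p^p.$$

In the ideal experiment, condition on $\hat I$ and the inputs. The $T_i$ are then independent, with means $R_1(X_i)+r_1(\hat I,X_i)$. Also $\log(2|\mathcal N|)/N\le C(d/n)^{2/3}$.

Put $\tau=(d/n)^{1/3}+2/K+\sqrt\Delta$. The theorem is trivial if $\tau\ge1$. Otherwise choose $D$ with $\tau\le2^{-D}<2\tau$. Then $\mathcal N_D\subset\mathcal N$, $2^{-D}\ge2/K$ and $4^D\Delta\le1$. Lemmas B.1 and B.2, together with (B.1), give

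$$\mathbb E|\hat R(X)-R_1(X)|^p\le C\big(\tau^p+\Delta+\sqrt{d/n}\big).$$

Finally, (2.1) gives $\lambda|\hat P-A_{\hat I}|\le|\hat R-R_1|+r_1(\hat I,\cdot)$. The last term is at most $1+\lambda$, so its $p$-th moment is at most $C(\Delta+\sqrt{d/n})$. Since $\Delta\le\Delta^{p/2}$, taking $p$-th roots proves the theorem. □

## C Mathematical Developments for Theorem 4.4

### C.1 The Class and a Random Mask

Let $X=(j,t)$ be uniform on $\{1,\dots,d\}\times[0,1)$. On each fiber $j$ separately, a PI in $\mathcal H$ is either the constant $\{1\}$ or $[0,\mathbf 1\{t\ge t_j\}]$ for a rational $t_j\in[0,1]$. On one fiber, the lower endpoints, upper endpoints and widths each form a totally ordered family. So each class has dimension at most $d$.

We prove each term of the lower bound separately, using a prior supported on $\mathcal P$. Under any such prior, the expected regret of the procedure is at most $c_0$.

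A *mask of density* $\delta\in(0,1/2]$ is the random function

$$\omega(j,t)=\mathbf 1\{\mathrm{frac}(Mt+\zeta_{\lfloor Mt\rfloor})<\delta\},$$

where $M$ is an integer and $\zeta_0,\dots,\zeta_{M-1}$ are i.i.d. uniform on $[0,1)$. Every realization equals one on a set of measure exactly $\delta$.

With probability at least $1-(n+1)^2/M$, the training and test inputs have distinct values of $\lfloor Mt\rfloor$. Given such inputs, their mask values are i.i.d. Bernoulli$(\delta)$. Both the regret and the coverage error are bounded. Letting $M\to\infty$, we may therefore treat these $n+1$ mask values as i.i.d. and independent of the inputs.

In particular, $\omega(X)$ is then independent of $X$, the data, the randomization and any other parameters of the prior. Let $G$ be an event determined by the latter variables. If flipping $\omega(X)$ changes $A_{\hat I}(X)$ by $\eta$ on $G$, then

$$\mathbb E|\hat P(X)-A_{\hat I}(X)|^p\ge\delta(\eta/2)^p\,\mathbb P(G).\tag{C.1}$$

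### C.2 Bounds for Every Price

Let $b=\min(1,\lambda)/4$. For a function $\theta:\mathcal X\to[0,b]$, let $Y\in\{0,1\}$ with $\mathbb P(Y=1\mid x)=\theta(x)/\lambda$. The interval $\{0\}$ costs $\theta$, the interval $[0,1]$ costs $s$, and any interval missing $0$ costs at least $\lambda-\theta\ge3b$. So $R_s=\min(s,\theta)$.

Let $G=\{0\in\hat I(X),\ 1\notin\hat I(X)\}$. Outside $G$, the pointwise regret at $s=1$ is at least $2b$. Taking $c_0\le b/4$ ensures $\mathbb P(G)\ge7/8$. On $G$, we have $A_{\hat I}(X)=1-\theta(X)/\lambda$.

**The term $1/K$.** Take $\delta=1/2$ and $\theta=b\omega/K$. The PI $\{0\}$ is optimal at every $s=k/K$, so $\pi\in\mathcal P$. By (C.1), the risk is at least $c/K$.

**The term $\Delta^{1/p}$.** For $\Delta>0$, take $\delta=\Delta/2$ and $\theta=b\omega$. The PI $\{0\}$ has regret at most $\mathbb E\theta(X)\le\Delta$ at every price. By (C.1), the risk is at least $c\Delta^{1/p}$.

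**The term $\Delta^{1/2}$.** For $\Delta>0$, take $\delta=1/2$, $m=\lceil\Delta^{-1/2}\rceil$ and

$$\theta=\theta_0(t)+\frac{b\,\omega}{2m},\qquad\theta_0(t)=\frac b2\Big(1+\frac{\lfloor mt\rfloor}m\Big).\tag{C.2}$$

The PI $[0,\mathbf 1\{\theta_0(t)\ge s\}]$ belongs to $\mathcal H$. It is optimal at $s$ except where $\theta_0<s<\theta_0+b/(2m)$. This happens for at most one value of $\lfloor mt\rfloor$, so its regret is at most $b/(2m^2)\le\Delta$. By (C.1), the risk is at least $c/m\ge c\sqrt\Delta/2$.

**The term $(d/n)^{1/3}$.** Use (C.2) with $m=\lceil(n/d)^{1/3}\rceil$. Now let $\omega$ be constant on each of the $dm$ blocks indexed by $(j,\lfloor mt\rfloor)$, with independent fair bits as values. Then $\theta$ is nondecreasing on each fiber, so $\mathcal H$ contains an optimal PI at every price.

Condition on $X$ and on all bits except the one of its block. Let $P_0$ and $P_1$ be the two possible laws of the data and the randomization. In that block, the two success probabilities lie in $[b/(2\lambda),1/4]$ and differ by $\eta=b/(2\lambda m)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

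$$\mathrm{KL}(P_0\|P_1)\le\frac n{dm}\cdot\frac1{6m^2}\le\frac16.$$

By Pinsker's inequality, $\int\min(dP_0,dP_1)\ge1/2$. Therefore

$$\mathbb E|\hat P(X)-A_{\hat I}(X)|^p\ge\frac12\Big(\frac\eta2\Big)^p\,\mathbb E\int_G\min(dP_0,dP_1)\ge\frac12\Big(\frac\eta2\Big)^p\Big(\frac12-\frac18\Big).$$

The risk is thus at least $c(d/n)^{1/3}$.

**Remark C.1.** Take the two constant functions $\theta=b/2\pm\epsilon$, with $0<\epsilon<b/2$. Under both laws, use $I_k=[0,1]$ if $k/K\le b/2$ and $I_k=\{0\}$ otherwise. Then $r^{(K)}=0$, and $\bar r\to\epsilon^2/2$ as $K\to\infty$. The two coverages of $I_K$ differ by $2\epsilon/\lambda$. Any function of the intervals therefore errs by at least $\epsilon/\lambda$ under one of the laws, which matches $\sqrt{2\bar r}/\lambda$ in the limit.

### C.3 The Additional Bound for $\lambda<2$

Let $a=\lambda/2<1$. On the points $(0,\frac12,1)$, consider the laws

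$$Q_0=(\tfrac12,0,\tfrac12),\qquad Q_+=(\tfrac12,\tfrac14,\tfrac14),\qquad Q_-=(\tfrac14,\tfrac14,\tfrac12).$$

Under $Q_+$, the intervals $\{0\}$, $\{\frac12\}$, $\{1\}$, $[0,\frac12]$, $[\frac12,1]$ and $[0,1]$ cost, respectively,

$$a,\quad\tfrac32a,\quad\tfrac32a,\quad\tfrac12(s+a),\quad\tfrac12s+a,\quad s.$$

So $[0,1]$ is optimal for $s\le a$, and $\{0\}$ is optimal for $s\ge a$. Under $Q_-$, the same holds with $\{1\}$ in place of $\{0\}$. Under $Q_0$, it holds with either.

Draw independent fair signs $\sigma_1,\dots,\sigma_d$ and a mask of density $\delta=\frac18\sqrt{d/n}$. On fiber $j$, let $Y$ have law $Q_0$ where $\omega=0$ and law $Q_{\sigma_j}$ where $\omega=1$. Then $\mathcal H$ contains an optimal PI at every price.

Let $G_0$ be the event that $\hat I(X)\cap\{0,\frac12,1\}$ equals $\{0\}$ or $\{1\}$. Under $Q_0$, every other interval has regret at least $c_1=\min(a,1-a)$ at $s=1$. Taking $c_0\le c_1/8$ gives $\mathbb P(G_0^c)\le\delta+1/8\le1/4$.

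Let $j$ be the fiber of $X$. Guess that $\sigma_j$ is $+$ if $0\in\hat I(X)$, and $-$ otherwise. A training label on this fiber has law $(1-\delta)Q_0+\delta Q_{\sigma_j}$. The Kullback–Leibler divergence between the two possibilities is

$$\frac\delta4\log\frac1{1-\delta/2}\le\frac{\delta^2}4.$$

Given $X$ and the other signs, the divergence between the two laws of the data is at most $(n/d)\delta^2/4=1/256$. By Pinsker's inequality, the guess is wrong with probability at least $0.47$.

Let $G$ be the event that $G_0$ holds and the guess is wrong. Then $\mathbb P(G)\ge1/5$, and on $G$ we have $A_{\hat I}(X)=\frac12-\frac14\omega(X)$. By (C.1), the risk is at least $\frac18(\delta/5)^{1/p}\ge c(d/n)^{1/(2p)}$. This completes the proof of Theorem 4.4. □

## D Mathematical Developments for Theorem 4.5

For $0<h\le1$, put

$$\Gamma_s=\mathbb E[w_{s-h}(X)-w_{s+h}(X)]+\mathbf 1\{s>1-h\}.$$

**Lemma D.1.** *Let $\lambda\ge2$ and $0<s\le1$. For PIs $I$ and $I'$, the function $\phi(x,y)=\ell_s(I(x),y)-\ell_s(I'(x),y)$ satisfies*

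$$\mathbb E|\phi|\le4\Gamma_s+\frac3h\big(\rho_s(I)+\rho_s(I')\big).$$

*Proof.* Fix $x$ and omit it from the notation. Let $r$ and $r'$ be the two pointwise regrets. Let $H$ be the convex hull of $I\cup I'$, and put $V=2|H|-|I|-|I'|\le2$.

The regret of $H$ is nonnegative, so $\lambda\pi(H\setminus I\mid x)\le r+|H|-|I|$, and likewise for $I'$. The widths of $I$ and $I'$ differ by at most $V$. Hence

$$\mathbb E[\,|\phi|\mid x\,]\le2V+r+r'.$$

Suppose that $I$ and $I'$ intersect. Then $H=I\cup I'$, and the regrets of $H$ and $I\cap I'$ sum to $r+r'$. Lemma A.1 gives

$$V=|H|-|I\cap I'|\le w_{s-h}-w_{s+h}+(r+r')/h.$$

Suppose that they are disjoint. Their miscoverages then sum to at least one, so $r+r'\ge\lambda-2R_s\ge2-2s$. If $s\le1-h$, this gives $V\le2\le(r+r')/h$. If $s>1-h$, use $V\le2$. Combining the cases and integrating over $x$ proves the lemma. □

We also need Pollard's relative deviation inequality (see Haussler, 1992). Let $\Phi$ be a countable class of functions with values in $[0,1+\lambda]$, whose $L^1$ covering numbers are at most $N(\eta)$ under every probability measure. Write $\mathbb E_n$ for the empirical mean. For $v>0$ and $0<a<1$,

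$$\mathbb P\Big(\exists\varphi\in\Phi:\ |\mathbb E_n\varphi-\mathbb E\varphi|>a(v+\mathbb E_n\varphi+\mathbb E\varphi)\Big)\le C\,N(cav)\,e^{-ca^2vn}.\tag{D.1}$$

*Proof of Theorem 4.5.* Let $h=\max(1/K,C_1\kappa^{1/3})$ for a large constant $C_1\ge1$. We may assume $h\le1$, since the claim is trivial otherwise. Fix $s=k/K$ and a nonrandom $I'\in\mathcal H$ with $\rho':=\rho_s(I')\le\Delta+h^2$.

Apply (D.1) with $v=h$ and $a=h/24$ to the positive and negative parts of $\phi$, as $I$ ranges over $\mathcal H$. By Section B.1, the exceptional event has probability at most $(C/h^2)^{3d}e^{-ch^3n}$. For large $C_1$, this is at most $d/n\le h^2$.

Outside the exceptional event, each part $\varphi$ satisfies $|\mathbb E_n\varphi-\mathbb E\varphi|\le2a(v+2\mathbb E\varphi)$. Adding the two parts gives

$$|\mathbb E_n\phi-\mathbb E\phi|\le\frac h6\big(h+\mathbb E|\phi|\big)\quad\text{for all }I\in\mathcal H.$$

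For $I=\hat I_k$, we have $\mathbb E_n\phi\le1/n\le h^2$. Writing $\rho=\rho_s(\hat I_k)$ and using Lemma D.1,

$$\rho-\rho'\le h^2+\frac h6(h+4\Gamma_s)+\frac12(\rho+\rho').$$

On the exceptional event, $\rho\le1+\lambda$. It follows that

$$\mathbb E\rho_s(\hat I_k)\le C(\Delta+h^2+h\Gamma_s).$$

By (A.1) with $v=h$, the average of $w_{k/K-h}-w_{k/K+h}$ over $k$ is at most $2h+1/K\le3h$. The fraction of indices with $k/K>1-h$ is at most $2h$. So the average of $\Gamma_{k/K}$ is at most $5h$, and

$$\frac1K\sum_{k=1}^K\mathbb E\rho_{k/K}(\hat I_k)\le C(\Delta+h^2).$$

Squaring (4.1) with $p=2$ and averaging over $k$ completes the proof. □
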